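\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[most]{tcolorbox}
\usepackage[colorlinks=true,allcolors=blue!50!black]{hyperref}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ass}{Assumption}
\newtcolorbox{takeaway}[1]{colback=blue!5!white,colframe=black,fonttitle=\bfseries,title=Takeaway #1}

\title{A Square-Root Law for Learning Rates and Rollout Complexity in Reinforcement Learning with Verifiable Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
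\maketitle

\begin{abstract}
In reinforcement learning with verifiable rewards (RLVR), the variance of the policy gradient can grow linearly with the response length. Signal-to-noise (SNR) analyses therefore shrink the learning rate, and enlarge the rollout budget, by the same factor. We prove that the correct factor is its square root, because a bounded verifier cannot detect most of the noise in an update. Consider an autoregressive policy whose token-level curvature, summed along a response, has trace at most $M$, operator norm at most $\lambda$, and expectation at most $LI$. For every verifier, REINFORCE with any bounded leave-one-out baseline finds an $\eps$-stationary policy, while approximately preserving the initial reward, from $O(L\sqrt{\lambda M}/\eps^4)$ rollouts. The variance-based bound is $O(LM/\eps^4)$, and the SNR-adaptive learning rate provably needs a budget linear in $M$. For long responses we prove a matching lower bound in all four parameters. It holds for every learner, even one that knows the policy and may submit any response to the verifier. The upper bound extends to KL regularization and to GRPO.
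\end{abstract}

\section{Introduction}
Reinforcement learning with verifiable rewards (RLVR) improves language models with gradient estimates that are mostly noise. Huang, Sheng and Zheng~\cite{huang} report noise-to-signal ratios above $10^4$, yet they train successfully with $32$ prompts per step. O'Brien et al.~\cite{obrien} find that the parameter displacement of a GRPO run exceeds that of a pure-noise run by only a few percent. A theory of baselines and learning rates has to say how much this noise costs.

The framework of~\cite{huang} charges for the total variance $\tr\bH$ of a single gradient sample. With smoothness constant $L_0$ and $N$ prompts per step, optimizing the resulting bound gives the learning rate
\begin{equation}\label{eq:snr}
\eta^{\mathrm{SNR}}=\frac1{L_0}\cdot\frac{\|\nabla J\|^2}{\|\nabla J\|^2+\tr\bH/N}.
\end{equation}
Every uncertain token contributes to $\tr\bH$, so this rate falls in proportion to the response length. Its authors name two limitations: they optimize an upper bound rather than the realized dynamics, and they assume smoothness of the objective. This leaves two questions. How much reward does gradient noise really cost? And how many rollouts does the best possible method need?

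We answer both in the worst case over verifiers. The expected reward after a noisy update is the reward of a \emph{mixture} of policies. Each policy in the mixture may be far from the policy given by the exact gradient step. We show that the mixture itself is much closer, so that no bounded reward can separate the two by much. As a result, the variance in~\eqref{eq:snr} can be replaced by the geometric mean of a trace and an operator norm. For tabular softmax policies with $K$ tokens, this reduces the rollout bound from $O(K/\eps^4)$ to $O(\sqrt K/\eps^4)$ with no change to the estimator.

We make the following contributions.
\begin{itemize}
\item We bound the realized cost of gradient noise for a general class of autoregressive policies and all bounded verifiers. Smoothness of the objective is derived from conditions on the policy (Sections~\ref{sec:curv} and~\ref{sec:noise}).
\item We obtain a larger learning rate and a rollout bound that scales with the square root of the variance bound. The analysis covers REINFORCE, RLOO, the variance-optimal baseline of~\cite{huang}, and GRPO (Section~\ref{sec:lr}).
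\item We show that the rule~\eqref{eq:snr} is polynomially suboptimal on the realized dynamics, whichever baseline it is paired with (Section~\ref{sec:snr}).
\item We prove a matching lower bound for all learners, which determines the minimax verifier complexity for long responses up to an absolute constant (Section~\ref{sec:lower}).
\end{itemize}

\section{Related Work}
\paragraph{Baselines and Learning Rates.}
Leave-one-out baselines for REINFORCE~\cite{williams} appear in~\cite{kool,ahmadian}, score-norm weighting in~\cite{greensmith}, and group normalization in~\cite{shao}. Rules of the form~\eqref{eq:snr} were derived for stochastic optimization in~\cite{schaul,yehudai} and for RLVR in~\cite{huang}, which is the closest work to ours. Suk and Duan~\cite{suk} obtain length-dependent step-size thresholds for general update directions. Wei et al.~\cite{wei} give a variance bound linear in the horizon and relate it to the batch size needed for an aligned gradient. Our results show that alignment is not needed for progress.

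\paragraph{Sample Complexity of Policy Optimization.}
Standard $O(\eps^{-4})$ guarantees for policy gradient are linear in the variance~\cite{yuan}. This is unimprovable for black-box gradient oracles~\cite{arjevani,paczolay}, but those hard instances need not arise from a regular policy and a bounded reward. Variance reduction gives $O(\eps^{-3})$~\cite{paczolay} by keeping the gradient error of order $\eps$. For long responses, our whole budget is smaller than the batch needed for one such estimate. Our lower bound also differs in kind: the policy is known, and only the verifier is hidden.

\paragraph{Curvature-Weighted Noise.}
Under a local quadratic model, noise with covariance $\Sigma$ matters through $\tr(\Sigma\nabla^2J)$. This is the basis of critical batch size theory~\cite{mccandlish,bansal}. Zeroth-order methods likewise improve if the Hessian is \emph{assumed} to have small trace or effective rank~\cite{malladi,yue}. We borrow the local domination condition of~\cite{malladi}, but impose it on single tokens. Summing it over a response gives only the linear bound, and the square root comes from cancellation across tokens. The principle that a mixture is harder to detect than its components is Ingster's, from minimax testing~\cite{ingster}. We prove a version for autoregressive likelihoods and policy-gradient noise.

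\section{Problem Setup}
\subsection{Objective Function}
Prompts $q\sim D$ come from a finite set. A response $o$ consists of $K$ tokens from a finite vocabulary, with padding if necessary. Writing $c_k=(q,o_{<k})$, the policy is $\pi_\theta(o|q)=\prod_k\pi_\theta(o_k|c_k)$. Each $\pi_\theta(\cdot|c)$ is twice continuously differentiable in $\theta$ and has support independent of $\theta$. For a verifier $F(q,o)\in[0,1]$, define
\[
R_\theta(q,o)=F(q,o)-\beta\log\frac{\pi_\theta(o|q)}{\pi_{\mathrm{ref}}(o|q)},
\qquad J(\theta)=\EE_\theta[R_\theta],
\]
where $\EE_\theta$ averages over $q\sim D$ and $o\sim\pi_\theta(\cdot|q)$.

Given an initial point $\theta_0$, we call a random output $\hat\theta$ an \emph{$\eps$-solution} if
\begin{equation}\label{eq:sol}
\EE\|\nabla J(\hat\theta)\|^2\le\eps^2
\qquad\text{and}\qquad
\EE J(\hat\theta)\ge J(\theta_0)-\tfrac1{10}.
\end{equation}
The second condition rules out reaching a flat region by destroying the policy.

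\subsection{Online Gradient Ascent}
Each step draws $N$ independent groups. A group consists of a prompt $q$ and $G$ independent responses $o_1,\dots,o_G$, and it contributes
\[
Z=\frac1G\sum_{i=1}^G\hat A_i\nabla\log\pi_{\theta_t}(o_i|q),
\qquad \hat A_i=R_{\theta_t}(q,o_i)-b_i.
\]
The update is $\theta_{t+1}=\theta_t+\eta_t\hat g_t$, where $\hat g_t$ is the average of the $N$ contributions. The rate $\eta_t\ge0$ is chosen before the batch is drawn. As in~\cite{huang}, $\bH(\theta_t)$ denotes the covariance of one summand $\hat A_i\nabla\log\pi_{\theta_t}(o_i|q)$.

\subsection{Assumptions}
The first assumption is taken from~\cite{huang}, with the reward scale set to one.

\begin{ass}\label{ass:reward}
We have $\beta\in[0,1]$ and $|R_\theta|\le1$ for all $\theta$. Each baseline $b_i\in[-1,1]$ is computed, by a common rule, from the prompt, earlier steps, and the other responses in its group.
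\end{ass}

The reward bound is automatic when $\beta=0$. The baseline condition holds for $b_i=0$, for RLOO, and for the score-norm-weighted baseline of~\cite{huang}. The second assumption does not involve the verifier.

\begin{ass}\label{ass:policy}
There are constants $0<L\le\lambda\le M$ and matrices $Q_\theta(c)\succeq0$ such that, for every $\theta$, context $c$ and supported token $y$:
\begin{enumerate}
\item[(i)] $\|\nabla\log\pi_\theta(y|c)\|^2\le\lambda$ and $\tr Q_\theta(c)\le\lambda$;
\item[(ii)] $-Q_\theta(c)\preceq\nabla^2\log\pi_{\theta+a}(y|c)\preceq Q_\theta(c)$ whenever $\|a\|^2\le1/\lambda$;
\item[(iii)] the sum $Q=\sum_kQ_\theta(c_k)$ satisfies $Q\preceq\lambda I$ and $\tr Q\le M$ along every response, and $\EE_\theta Q\preceq LI$.
\end{enumerate}
\end{ass}

These conditions give $\tr\bH\le4M$. The ratio $M/\lambda$ is an \emph{effective response length}: it counts the directions in parameter space that one response uses.

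\paragraph{Examples.}
Let $\pi_\theta(y|c)\propto\exp\ip{\theta}{\phi(c,y)}$, where the features in each context have diameter at most $\sqrt{\lambda}$. The Hessian in (ii) is minus the feature covariance. A shift with $\|a\|^2\le1/\lambda$ increases each probability by a factor of at most $e$. Hence (ii) holds when $Q_\theta(c)$ is $e$ times the feature covariance at $\theta$.
\begin{itemize}
\item For features of diameter at most $1$, one may take $M=2K$ and $\lambda=\max\{2,\sup\|Q\|_{\mathrm{op}}\}$.
\item For a tabular softmax policy, different contexts use disjoint parameters. One may take $L=\lambda=3$ and $M=3K$, for any vocabulary.
\item Tokens whose law does not depend on $\theta$ have $Q_\theta(c)=0$. The model therefore includes tool calls, stochastic transitions and random rewards.
\end{itemize}

\section{Main Result}\label{sec:main}
Throughout this section, Assumptions~\ref{ass:reward} and~\ref{ass:policy} are in force. We define the \emph{effective noise}
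\begin{equation}\label{eq:nu}
\nu=\sqrt{\lambda M}+\beta M .
\end{equation}
The verifier accounts for the first term and the KL penalty for the second. When $\beta\le\sqrt{\lambda/M}$, we have $\nu\le2\sqrt{\lambda M}$.

\subsection{Curvature Analysis}\label{sec:curv}
We write $\|\cdot\|_*$ for the nuclear norm.

\begin{thm}[Curvature of the Objective]\label{thm:curv}
For every verifier and every $\theta$,
\[
\|\nabla J(\theta)\|^2\le L,\qquad
\|\nabla^2J(\theta)\|_{\mathrm{op}}\le3L,\qquad
\|\nabla^2J(\theta)\|_*\le4\nu .
\]
\end{thm}

Thus a verifier cannot create strong curvature in all the directions that a long response uses. Appendix~\ref{app:curv} contains the proof.

\subsection{The Realized Cost of Gradient Noise}\label{sec:noise}
Theorem~\ref{thm:curv} describes infinitesimal steps. The steps we need have a norm that does not shrink as $M$ grows, and along such a step the Hessian depends on the noise. The next theorem controls the whole step.

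\begin{thm}[Cost of Noise]\label{thm:noise}
Let $\hat g$ be the estimator computed at $\theta$. If $0\le\eta\le N/(20\sqrt{\lambda M})$, then
\begin{equation}\label{eq:noise}
\bigl|\EE J(\theta+\eta\hat g)-J(\theta+\eta\nabla J(\theta))\bigr|\le\frac{120\,L\nu\eta^2}{N}.
\end{equation}
In particular,
\begin{equation}\label{eq:ascent}
\EE J(\theta+\eta\hat g)\ge J(\theta)+\eta\|\nabla J(\theta)\|^2
-\frac{3L}2\eta^2\Bigl(\|\nabla J(\theta)\|^2+\frac{80\nu}N\Bigr).
\end{equation}
\end{thm}

Inequality~\eqref{eq:ascent} has the form of the bound in~\cite{huang}, with $80\nu$ in place of $\tr\bH$. Appendix~\ref{app:noise} contains the proof.

\begin{takeaway}{1}
The gradient variance can be of order $M$, but a verifier can charge for only $\sqrt{\lambda M}$ of it.
\end{takeaway}

\subsection{The Square-Root Learning Rate Schedule}\label{sec:lr}
Write $g_t=\nabla J(\theta_t)$. Maximizing the right-hand side of~\eqref{eq:ascent} gives the replacement for~\eqref{eq:snr}.

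\begin{thm}[Adaptive Schedule]\label{thm:adaptive}
Let
\begin{equation}\label{eq:rule}
\eta_t=\frac1{3L}\cdot\frac{\|g_t\|^2}{\|g_t\|^2+80\nu/N}.
\end{equation}
Then $\EE J(\theta_t)$ is nondecreasing, and
\[
\frac1T\sum_{t=0}^{T-1}\EE\|g_t\|^2\le\frac{12L}T+31\sqrt{\frac{L\nu}{NT}} .
\]
Suppose also that $\|\nabla J\|\ge\mu(\sup J-J)$ everywhere. Then $\sup J-\EE J(\theta_T)\le\delta$ as soon as $T\ge6L/(\mu^2\delta)+160L\nu/(N\mu^4\delta^3)$.
\end{thm}

Like~\eqref{eq:snr}, this rule uses the true gradient norm. A constant rate achieves the same order of stationarity without it.

\begin{thm}[Rollout Complexity]\label{thm:upper}
Let $\eps^2\le L$, and set
\begin{equation}\label{eq:const}
\eta=\min\Bigl\{\frac1{3L},\frac{N\eps^2}{12000\,L\nu}\Bigr\},
\qquad T=\Bigl\lceil\frac8{\eta\eps^2}\Bigr\rceil .
\end{equation}
A uniformly chosen iterate among $\theta_0,\dots,\theta_{T-1}$ is an $\eps$-solution. For every $N\le4000\nu/\eps^2$, the number of prompts used is $NT=O(L\nu/\eps^4)$.
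\end{thm}

GRPO falls outside Assumption~\ref{ass:reward}. Rules of its type are known to ascend a transform of the success probability~\cite{davis}, and the same law holds for that objective.

\begin{cor}[Group-Normalized Advantages]\label{cor:grpo}
Let $\beta=0$ and $F\in\{0,1\}$. Suppose instead that $\hat A_i=A(F(q,o_i),\sum_{j\ne i}F(q,o_j))$ for a function $A$, scaled so that $|A|\le1/2$. Define
\[
\psi(k)=\frac1G\sum_{j=0}^{k-1}\bigl(A(1,j)-A(0,j)\bigr),
\qquad
\Phi(\theta)=\EE\,\psi\Bigl(\sum_{i=1}^GF(q,o_i)\Bigr).
\]
Then $\EE\hat g=\nabla\Phi$, and Theorems~\ref{thm:curv}--\ref{thm:upper} hold for $\Phi$ with $(L,\lambda,M)$ replaced by $(GL,G\lambda,GM)$.
\end{cor}

These three results are proved in Appendix~\ref{app:lr}.

\subsection{Suboptimality of the SNR Schedule}\label{sec:snr}
The linear dependence on the variance is a property of the rule~\eqref{eq:snr} itself, so no sharper analysis of that rule can remove it.

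\begin{thm}[Linear Cost of the SNR Rule]\label{thm:snr}
For each integer $M\ge2$ there is an instance with $L=\lambda=1$ and $\beta=0$ with the following property. Run~\eqref{eq:snr} with any valid smoothness constant $L_0$, any group size and any baseline. If $NT\le M/1000$, then no choice among the iterates is a $0.1$-solution.
\end{thm}

On the same instance, Theorem~\ref{thm:upper} needs $O(\sqrt M)$ prompts. The proof, in Appendix~\ref{app:snr}, also applies when the squared gradient norm in~\eqref{eq:snr} is replaced by its expectation, as it is in~\cite{huang}.

\subsection{Optimality among All Learners}\label{sec:lower}
A \emph{learner with $n$ verifier calls} knows $D$ and the policy family. It may randomize, and it may generate unverified responses and compute without limit. It chooses at most $n$ pairs $(q,o)$ adaptively, observes $F(q,o)$ for each, and outputs any parameter $\hat\theta$. This includes methods that use critics, tree search, off-policy data, momentum or preconditioning.

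\begin{thm}[Minimax Lower Bound]\label{thm:lower}
There are absolute constants $c,C>0$ such that the following holds. Let $\beta=0$, $0<L\le\lambda\le M$, $\eps^2\le cL$ and $M/\lambda\ge CL^2/\eps^4$. There is a linear softmax policy with a binary vocabulary and $K=3\lfloor M/\lambda\rfloor$ that satisfies Assumption~\ref{ass:policy} and has this property: a learner that returns an $\eps$-solution for every $\{0,1\}$-valued verifier must be allowed
\[
n\ge c\,\frac{L\sqrt{\lambda M}}{\eps^4}
\]
verifier calls.
\end{thm}

The hard verifiers reward a hidden direction and penalize agreement between tokens that share a parameter. Parameter noise increases such agreement, so the learner cannot move far along the hidden direction until it has gathered enough information about it. Appendix~\ref{app:lower} contains the proof.

Together with Theorem~\ref{thm:upper} for $G=2$, this shows that the minimax verifier complexity in this range is $\Theta(L\sqrt{\lambda M}/\eps^4)$.

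\begin{takeaway}{2}
For long responses, RLOO with the square-root learning rate is minimax optimal up to a constant. No baseline, critic or variance-reduction scheme improves the worst-case order.
\end{takeaway}

\section{Methodology}
The resulting method keeps the gradient estimator and changes only the scale of the step.
\begin{enumerate}
\item Choose any bounded leave-one-out baseline and a constant group size.
\item Compute $\nu$ from~\eqref{eq:nu}. It depends on the policy and on $\beta$, but not on the verifier.
\item Run gradient ascent with the rate~\eqref{eq:const}.
\end{enumerate}

Suppose $\beta=0$, $\tr\bH$ is of order $M$, and the gradient norm is of order $\eps$. The full step $1/(3L)$ is then safe at batch size $N=4000\nu/\eps^2$. At that size, $N\|\nabla J\|^2/\tr\bH$ is of order $\sqrt{\lambda/M}$, which tends to zero with the effective length. Moreover, when $M/\lambda\gg L^2/\eps^4$, the whole run uses fewer rollouts than the $M/\eps^2$ needed to estimate one gradient accurately by averaging.

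\section{Conclusion and Limitation}
We showed that the cost of gradient noise in RLVR grows with the square root of the effective response length. This gives a polynomially larger learning rate than the SNR rule, and a rollout complexity that no learner can improve for long responses.

Three limitations remain. First, the gain is of order $\sqrt{M/\lambda}$, so it requires the tokens of a response to use many parameter directions. We have not measured the constants of Assumption~\ref{ass:policy} in transformers, and our absolute constants are not optimized. Second, the lower bound concerns $\beta=0$ and $M/\lambda\ge CL^2/\eps^4$. We do not claim optimality for shorter responses or for the term $\beta M$. Third, for $\beta>0$ we inherit the bounded log-ratio assumption of~\cite{huang}, which excludes unbounded logits.

\appendix
\renewcommand{\thethm}{A.\arabic{thm}}
\setcounter{thm}{0}

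\section{Proofs for Section~\ref{sec:main}}
In the parameter $\sqrt\lambda\,\theta$, the quantities $(L,\lambda,M,\nu,\eps^2,\eta)$ become $(L/\lambda,1,M/\lambda,\nu/\lambda,\eps^2/\lambda,\lambda\eta)$. All our general statements are invariant under this change. \emph{We therefore take $\lambda=1$}, so that $L\le1\le M$.

\subsection{Proofs for Section~\ref{sec:curv}}\label{app:curv}
Fix $\theta$ and work under $\EE=\EE_\theta$. Let $\cF_k$ be generated by $q,o_1,\dots,o_k$, and put
\[
s_k=\nabla\log\pi_\theta(o_k|c_k),\qquad S_k=\sum_{j\le k}s_j,\qquad S=S_K,\qquad Q_k=Q_\theta(c_k).
\]
The matrix $Q_k$ is $\cF_{k-1}$-measurable. Differentiating $\sum_y\pi_\theta(y|c)=1$ once and twice gives
\[
\EE[s_k|\cF_{k-1}]=0,\qquad
C_k:=\EE[s_ks_k^\top|\cF_{k-1}]=-\EE[\nabla s_k|\cF_{k-1}]\preceq Q_k .
\]

\begin{lem}\label{lem:pred}
Let $(X_k)$ be a vector-valued martingale. Let $B_k\succeq0$ be $\cF_{k-1}$-measurable, with $\sum_kB_k\preceq bI$ almost surely. Then
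\[
\sum_k\EE[X_{k-1}^\top B_kX_{k-1}]\le b\,\EE\|X_K\|^2 .
\]
In particular, $\EE(\sum_k\ip{X_{k-1}}{s_k})^2\le\EE\|X_K\|^2$.
\end{lem}
\begin{proof}
Conditional Jensen gives $X_{k-1}^\top B_kX_{k-1}\le\EE[X_K^\top B_kX_K|\cF_{k-1}]$. Take expectations and sum. For the last claim, use orthogonality of martingale differences and take $B_k=C_k$.
\end{proof}

\begin{lem}\label{lem:score}
For every unit vector $v$,
\[
\EE\ip Sv^2\le L,\quad \EE\ip Sv^4\le11L,\quad
\EE\|S\|^2\le M,\quad \EE(\|S\|^2-M)_+\le3\sqrt M .
\]
\end{lem}
\begin{proof}
The first and third bounds follow from $\EE SS^\top=\EE\sum_kC_k$.

For the second, put $X_k=\ip{S_k}v$ and $x_k=\ip{s_k}v$. Since $4Xx^3\le2X^2x^2+2x^4$ and $|x_k|\le1$,
\[
\EE X_k^4-\EE X_{k-1}^4\le\EE[8X_{k-1}^2x_k^2+3x_k^4]\le\EE[(8X_{k-1}^2+3)\,v^\top C_kv].
\]
Summing and applying Lemma~\ref{lem:pred} gives $\EE X_K^4\le8L+3L$.

For the last, write
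\[
\|S\|^2-\sum_k\tr C_k=2\sum_k\ip{S_{k-1}}{s_k}+\sum_k(\|s_k\|^2-\tr C_k).
\]
The first term on the right has $L^2$ norm at most $2\sqrt M$, by Lemma~\ref{lem:pred}. The second is a sum of martingale differences, with second moment at most $\sum_k\EE\|s_k\|^4\le M$. Finally, $\sum_k\tr C_k\le M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:curv}]
The definition of $J$ gives the exact identity
\begin{equation}\label{eq:freeze}
J(\theta+a)=\EE_{\theta+a}[R_\theta]-\beta\,\EE_q\KL\bigl(\pi_{\theta+a}(\cdot|q)\,\|\,\pi_\theta(\cdot|q)\bigr).
\end{equation}
Differentiating at $a=0$ yields
\[
\nabla J=\EE[R_\theta S],\qquad
\nabla^2J=\EE[R_\theta(SS^\top+\nabla S)]-\beta\,\EE SS^\top .
\]
The first two bounds follow from $|R_\theta|\le1$, Lemma~\ref{lem:score}, and $\pm\nabla S\preceq\sum_kQ_k$.

For the third, let $A$ be symmetric with $\|A\|_{\mathrm{op}}\le1$. Then
\[
\tr\bigl(A(SS^\top+\nabla S)\bigr)=2\sum_k\ip{AS_{k-1}}{s_k}+\sum_k\tr\bigl(A(s_ks_k^\top+\nabla s_k)\bigr).
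\]
The first term has $L^2$ norm at most $2\sqrt M$. Evaluating $\pm\nabla s_k\preceq Q_k$ in an eigenbasis of $\nabla s_k$ gives $\|\nabla s_k\|_*\le\tr Q_k$. The summands in the second term are therefore martingale differences bounded by $\|s_k\|^2+\tr Q_k\le2$, and their conditional second moments are at most $4\tr Q_k$. So this term also has $L^2$ norm at most $2\sqrt M$. Hence $|\tr(A\nabla^2J)|\le4\sqrt M+\beta M$. Take the supremum over $A$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:noise}}\label{app:noise}
Keep the notation above. For a shift $a$, define
\[
\rho_k(a)=\frac{\pi_{\theta+a}(o_k|c_k)}{\pi_\theta(o_k|c_k)},\qquad
\Lambda_k(a)=\prod_{j\le k}\rho_j(a),\qquad
e_k(a)=\rho_k(a)-1-\ip a{s_k}.
\]
Then $\Lambda_k(a)$ is a martingale with $\Lambda_0=1$, and $\EE[e_k(a)|\cF_{k-1}]=0$.

\begin{lem}\label{lem:chi}
If $\|a\|\le1/4$, then
\[
|e_k(a)|\le a^\top(2s_ks_k^\top+Q_k)a,
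\qquad
\chi^2(a):=\EE(\Lambda_K(a)-1)^2\le6L\|a\|^2 .
\]
\end{lem}
\begin{proof}
Put $\gamma_k=a^\top Q_ka$, so that $\sum_k\gamma_k\le1/16$. By Taylor's theorem, $z=\log\rho_k$ satisfies $|z-\ip a{s_k}|\le\gamma_k/2$. In particular $|z|\le0.3$. On this range, $|e^z-1-z|\le z^2$ and $|e^z-1|\le1.2|z|$. Therefore
\[
|e_k|\le\gamma_k/2+2\ip a{s_k}^2+\gamma_k^2/2\le2\ip a{s_k}^2+\gamma_k,
\]
and
\[
\EE[(\rho_k-1)^2|\cF_{k-1}]\le1.2^2(\sqrt{\gamma_k}+\gamma_k/2)^2\le2\gamma_k .
\]
By orthogonality of increments and Lemma~\ref{lem:pred},
\[
\chi^2\le2\sum_k\EE[\Lambda_{k-1}^2\gamma_k]
\le4\sum_k\EE\gamma_k+4\sum_k\EE[(\Lambda_{k-1}-1)^2\gamma_k]
\le4L\|a\|^2+\chi^2/4 .
\]
The sample space is finite, so $\chi^2<\infty$ and we may rearrange.
\end{proof}

The next lemma is the core of the argument. It averages over the shift before taking the norm.

\begin{lem}[Mixture Bound]\label{lem:mix}
Let $a$ be a random vector, independent of $(q,o)$, with $\|a\|\le1/4$. Suppose $\EE_a\|a\|^2\le\kappa_0$, and that $\EE_a\ip av^2\le\kappa_2$ and $\EE_a\ip av^4\le\kappa_4$ for all unit $v$. Then
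\[
\bigl\|\EE_a[\Lambda_K(a)-1-\ip aS]\bigr\|_{L^2}
\le\sqrt{6L\kappa_0\kappa_2}+3\kappa_2\sqrt M+\sqrt{54LM\kappa_0\kappa_4}.
\]
\end{lem}
\begin{proof}
Since $\Lambda_k-\Lambda_{k-1}=\Lambda_{k-1}(\ip a{s_k}+e_k)$, the quantity inside the norm equals $T_1+T_2+T_3$, where
\[
T_1=\sum_k\ip{U_{k-1}}{s_k},\qquad
T_2=\sum_k\EE_ae_k,\qquad
T_3=\sum_k\EE_a[(\Lambda_{k-1}-1)e_k],
\]
and $U_k=\EE_a[(\Lambda_k-1)a]$. Each $T_i$ is a sum of martingale differences.

\emph{First term.} The process $U_k$ is a martingale. Applying Cauchy--Schwarz to $\ip{U_K}v$ for unit $v$ gives $\|U_K\|^2\le\kappa_2\,\EE_a(\Lambda_K-1)^2$. By Lemmas~\ref{lem:pred} and~\ref{lem:chi},
\[
\EE T_1^2\le\EE\|U_K\|^2\le6L\kappa_0\kappa_2 .
\]

\emph{Second term.} Let $t_k=\tr(2s_ks_k^\top+Q_k)$. Then $t_k\le3$ and $\EE[t_k|\cF_{k-1}]\le3\tr Q_k$, so $\EE[t_k^2|\cF_{k-1}]\le9\tr Q_k$. Diagonalizing $2s_ks_k^\top+Q_k$ and using Lemma~\ref{lem:chi}, we obtain
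\[
|\EE_ae_k|\le\kappa_2t_k,\qquad \EE_ae_k^2\le\kappa_4t_k^2,
\]
where the second bound uses Minkowski's inequality. Hence $\EE T_2^2\le9\kappa_2^2M$.

\emph{Third term.} Apply Cauchy--Schwarz in $a$, and then Lemma~\ref{lem:pred} with the scalar weights $\tr Q_k$:
\[
\EE T_3^2\le9\kappa_4\,\EE_a\sum_k\EE[(\Lambda_{k-1}-1)^2\tr Q_k]
\le9\kappa_4M\,\EE_a\chi^2(a)\le54LM\kappa_0\kappa_4 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
Condition on earlier steps. Put $g=\nabla J(\theta)$ and $\tau=\eta/N$, so that $\tau\sqrt M\le1/20$. Let $Z$ be the contribution of one group and let $\xi=\tau(Z-g)$. Given the prompt, $b_i$ is independent of $o_i$, so $\EE\xi=0$. We first prove that, for \emph{every} fixed point $\vartheta$,
\begin{equation}\label{eq:one}
|\EE J(\vartheta+\xi)-J(\vartheta)|\le120L\nu\tau^2 .
\end{equation}

\emph{Moments of the noise.} We have $|\hat A_i|\le2$ and $\|g\|^2\le L\le1$. Lemma~\ref{lem:score} and Minkowski's inequality give, for unit $v$,
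\begin{equation}\label{eq:mom}
\EE\|\xi\|^2\le4\tau^2M,\qquad
\EE\ip\xi v^2\le4\tau^2L,\qquad
\EE\ip\xi v^4\le\tau^4\bigl(2(11L)^{1/4}+L^{1/2}\bigr)^4\le625\tau^4L .
\end{equation}
Let $W$ be the average of $(\|\nabla\log\pi_\theta(o_i|q)\|^2-M)_+$ over the group. Then $\EE W\le3\sqrt M$, and
\[
\|\xi\|^2\le\tau^2(10M+8W)\le\tfrac1{32}+8\tau^2W .
\]
On the event $\|\xi\|>1/4$, this forces $\|\xi\|^2\le16\tau^2W$. Thus
\begin{equation}\label{eq:tail}
\EE\bigl[\|\xi\|^2\mathbf 1\{\|\xi\|>1/4\}\bigr]\le48\tau^2\sqrt M .
\end{equation}

\emph{One group.} Define $r(x)=J(\vartheta+x)-J(\vartheta)-\ip{\nabla J(\vartheta)}x$ and $a=\xi\,\mathbf 1\{\|\xi\|\le1/4\}$. Since $\EE\xi=0$ and $r(0)=0$,
\[
\EE J(\vartheta+\xi)-J(\vartheta)=\EE r(a)+\EE\bigl[r(\xi)\mathbf 1\{\|\xi\|>1/4\}\bigr].
\]
Theorem~\ref{thm:curv} gives $|r(x)|\le\frac32L\|x\|^2$. By~\eqref{eq:tail}, the last term is at most $72L\tau^2\sqrt M$ in absolute value.

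Now define $\Lambda$ and $S$ at the point $\vartheta$, using a fresh pair $(q,o)$. Identity~\eqref{eq:freeze} gives
\[
r(a)=\EE_\vartheta\bigl[R_\vartheta(\Lambda_K(a)-1-\ip aS)\bigr]-\beta\,\EE_q\KL(\pi_{\vartheta+a}\|\pi_\vartheta).
\]
Average over $a$. By $|R_\vartheta|\le1$, Lemma~\ref{lem:mix} and~\eqref{eq:mom}, the first part is at most
\[
\bigl(\sqrt{96}+12+\sqrt{135000}\,\tau\sqrt M\bigr)L\tau^2\sqrt M\le41L\tau^2\sqrt M
\]
in absolute value. KL divergence is at most $\chi^2$ divergence, so Lemma~\ref{lem:chi} bounds the second part by $24\beta L\tau^2M$. Adding the three bounds proves~\eqref{eq:one}.

\emph{The whole batch.} We have $\theta+\eta\hat g=\theta+\eta g+\xi_1+\dots+\xi_N$, where the $\xi_j$ are independent copies of $\xi$. Apply~\eqref{eq:one} conditionally, with $\vartheta=\theta+\eta g+\sum_{i<j}\xi_i$, and sum over $j$. This gives~\eqref{eq:noise}. Inequality~\eqref{eq:ascent} follows because $J$ is $3L$-smooth.
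\end{proof}

\subsection{Proofs for Section~\ref{sec:lr}}\label{app:lr}
\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
Since $\|g_t\|^2\le L$, we have $\eta_t\le N/(240\nu)$, so Theorem~\ref{thm:noise} applies. Put $w=80\nu/N$ and $\varphi(x)=x^2/(6L(x+w))$. This function is convex and increasing on $[0,\infty)$. By~\eqref{eq:ascent},
\[
\EE J(\theta_{t+1})-\EE J(\theta_t)\ge\EE\varphi(\|g_t\|^2)\ge0 .
\]
Let $\bar x=T^{-1}\sum_{t<T}\EE\|g_t\|^2$. As $|J|\le1$, Jensen's inequality gives $\varphi(\bar x)\le2/T$. Solving, $\bar x\le12L/T+\sqrt{12Lw/T}$, which is the stated bound.

For the last claim, let $\delta_t=\sup J-\EE J(\theta_t)$. Jensen's inequality gives $\delta_t-\delta_{t+1}\ge\varphi(\mu^2\delta_t^2)$. If $\delta_T>\delta$, then $\int_{\delta_{t+1}}^{\delta_t}dx/\varphi(\mu^2x^2)\ge1$ for every $t<T$. Hence
\[
T<\int_\delta^\infty\frac{dx}{\varphi(\mu^2x^2)}=\frac{6L}{\mu^2\delta}+\frac{2Lw}{\mu^4\delta^3}.\qedhere
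\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Since $\eps^2\le L$, Theorem~\ref{thm:noise} applies and gives
\[
\EE J(\theta_{t+1})-\EE J(\theta_t)\ge\tfrac\eta2\EE\|g_t\|^2-\tfrac{\eta\eps^2}{100}.
\]
Summing yields $T^{-1}\sum_{t<T}\EE\|g_t\|^2\le4/(\eta T)+\eps^2/50\le\eps^2$. For $t<T$ we have $t\eta\eps^2\le8$, so $\EE J(\theta_t)\ge J(\theta_0)-0.08$. Finally $T\le9/(\eta\eps^2)$, and $\eta=N\eps^2/(12000L\nu)$ when $N\le4000\nu/\eps^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:grpo}]
Fix a prompt, let $p$ be its success probability, and let $k\sim\mathrm{Bin}(G-1,p)$. The score identity gives $\EE[Z|q]=\EE[A(1,k)-A(0,k)]\,\nabla p$. Also,
\[
\frac d{dp}\EE\,\psi(\mathrm{Bin}(G,p))=G\,\EE[\psi(k+1)-\psi(k)]=\EE[A(1,k)-A(0,k)].
\]
Hence $\EE Z=\nabla\Phi$.

Consider the policy that concatenates $G$ independent responses. Its objective for the reward $\psi(\sum_iF(q,o_i))\in[-1,1]$ is $\Phi$. Both this policy and the original one satisfy Assumption~\ref{ass:policy} with constants $(GL,G\lambda,GM)$. The preceding proofs use the reward only through $|R|\le1$. They use $Z$ only through its mean and the bounds~\eqref{eq:mom} and~\eqref{eq:tail}, which follow as before from $|\hat A_i|\le2$. They therefore apply to $\Phi$.
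\end{proof}

\subsection{Proofs for Section~\ref{sec:snr}}\label{app:snr}
Let $\sigma(x)=1/(1+e^{-x})$.

\begin{proof}[Proof of Theorem~\ref{thm:snr}]
Take one prompt and $M$ independent tokens $x_i\in\{\pm1\}$ with $\PP(x_i=1)=\sigma(\theta_i)$. Assumption~\ref{ass:policy} holds with $L=\lambda=1$, where the matrix for token $i$ is one quarter of the projection onto coordinate $i$. Let $F=\mathbf 1\{x_1=1\}$ and $\theta_0=0$.

Then $J=\sigma(\theta_1)$, so $\|\nabla J\|^2\le1/16$ and $L_0\ge\max|\sigma''|>1/16$. The rule~\eqref{eq:snr} thus satisfies $\eta_t\le N/\tr\bH(\theta_t)$.

On the ball $\|\theta\|\le1$ we have $\sigma'(\theta_i)>1/6$ for all $i$. For $i\ge2$, the $i$th score coordinate is centered, has variance $\sigma'(\theta_i)$, and is independent of the advantage. The advantage has second moment at least $\Var F=\sigma'(\theta_1)$. On this ball, therefore, $\tr\bH\ge(M-1)/36\ge M/72$ and $\eta_t\le72N/M$.

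Stop the iterates when they first leave the ball. Up to time $T$, the accumulated drift has norm at most $18NT/M$. Each step has conditional variance at most $\eta_t^2\tr\bH(\theta_t)/N\le\eta_t$, so the martingale part has second moment at most $72NT/M$. If $NT\le M/1000$, the stopped iterate has second moment below $0.15$. By Markov's inequality, all iterates stay in the ball with probability at least $0.85$. Any choice among them then has $\EE\|\nabla J\|^2\ge0.85/36>0.01$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:lower}}\label{app:lower}
Let $d=\lfloor M\rfloor$ and $P=\lceil1/L\rceil$. We use a parameter $\alpha\in(0,1]$ with $d\ge C_0\alpha^{-4}$, where $C_0$ is a sufficiently large absolute constant. In particular, $d\ge C_0$.

\paragraph{The policy.}
There are $P$ equally likely prompts. Prompt $q$ has its own parameter block $\theta^q\in\mathbb R^d$, and the initial point is $0$. A response is $o=(x,y,z)\in\{\pm1\}^{3d}$. Its tokens are independent, with
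\[
\PP(x_i=1)=\PP(y_i=1)=\sigma(\theta^q_i),\qquad \PP(z_i=1)=\tfrac12 .
\]
For $x_i$ and $y_i$, take the matrix in Assumption~\ref{ass:policy} to be one quarter of the projection onto $\theta^q_i$. For $z_i$, take it to be zero. The sum along a response is half the projection onto block $q$. It has trace $d/2$ and expectation $I/(2P)\preceq LI$, so the assumption holds.

Within a block, write $m_i=\EE x_i=\EE y_i=\tanh(\theta_i/2)$. For $u\in\mathbb R^d$, define
\[
V=\ip ux,\qquad W=\frac{\ip xy}{\sqrt d},\qquad
f_u(o)=\sigma(\alpha V)\,\sigma(-W),\qquad \bar J_u(\theta)=\EE_\theta f_u .
\]
Under the policy, $V$ has mean $\ip um$ and variance at most $\|u\|^2$. Likewise, $W$ has mean $\|m\|^2/\sqrt d$ and variance at most $1$. Call $u$ \emph{typical} if $\frac12\le\|u\|^2\le2$ and $\sum_iu_i^4\le300/d$.

\begin{lem}[Landscape]\label{lem:land}
There is an absolute constant $c_0>0$ such that:
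\begin{enumerate}
\item[(a)] if $\|m\|^2>10\sqrt d$, then $\bar J_u(\theta)<0.05$;
\item[(b)] if $u$ is typical, $\|m\|^2\le10\sqrt d$ and $\alpha|\ip um|\le1$, then $\|\nabla\bar J_u(\theta)\|\ge c_0\alpha$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) By Chebyshev's inequality, $\bar J_u\le\PP(W\le5)+\sigma(-5)\le0.04+0.007$.

(b) Fix $i$. Write $\sigma(\alpha V)=p_0+p_1x_i$ and $\sigma(-W)=w_0+w_1x_iy_i$, with coefficients that depend only on the other coordinates. Averaging the product over $x_i,y_i$ gives $p_0w_0+p_1(w_0+w_1)m_i+p_0w_1m_i^2$. Therefore
\[
\frac{\partial\bar J_u}{\partial m_i}=\EE[p_1(w_0+w_1)]+2m_i\,\EE[p_0w_1].
\]
Since $0\le p_0\le1$ and $|w_1|\le1/(4\sqrt d)$, the second term is at most $|m_i|/(2\sqrt d)$ in absolute value.

By the mean value theorem, $p_1=\alpha u_i\sigma'(\zeta)$ with $|\zeta-\alpha V|\le2\alpha|u_i|\le3$. Also $w_0+w_1\ge\sigma(-W-2)$. By Chebyshev's inequality, the event $\{W\le12,\ |\alpha V|\le4\}$ has probability at least $1-\frac14-\frac29>\frac12$. So the first term equals $\alpha u_i\gamma_i$ for some $\gamma_i\ge c_1:=\sigma'(7)\sigma(-14)/2$.

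Using $dm_i/d\theta_i=(1-m_i^2)/2$, we obtain
\[
\|\nabla\bar J_u\|\ge\frac{c_1\alpha}2\Bigl(\|u\|-\Bigl(\sum_iu_i^2m_i^4\Bigr)^{1/2}\Bigr)-\frac{\|m\|}{4\sqrt d}.
\]
Here $\sum_iu_i^2m_i^4\le(\sum_iu_i^4)^{1/2}\|m\|\le\sqrt{3000}\,d^{-1/4}$, so the large bracket is at least $1/2$ when $C_0$ is large. The last term is at most $d^{-1/4}\le C_0^{-1/4}\alpha$. The claim follows with $c_0=c_1/8$.
\end{proof}

\paragraph{The verifier.}
Draw $u_1,\dots,u_P$ independently from $\mathcal N(0,I/d)$. Given these vectors, draw independent bits
\[
Y_{q,o}\sim\mathrm{Bernoulli}\bigl(\sigma(\alpha\ip{u_q}x)\bigr),\qquad
Y'_{q,o}\sim\mathrm{Bernoulli}\bigl(\sigma(-\ip xy/\sqrt d)\bigr)
\]
for all pairs $(q,o)$, and set $F(q,o)=Y_{q,o}Y'_{q,o}$. All draws are made before learning begins, so each realization is a deterministic verifier. We reveal both bits at every call, which only helps the learner. We condition on the learner's random seed where needed, and assume that it never repeats a query.

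\begin{lem}[Information]\label{lem:info}
After at most $n$ calls, the posterior of each $u_q$ has covariance at most $I/d$. The posterior means $\mu_q$ satisfy $\EE\sum_q\|\mu_q\|^2\le n\alpha^2/d$.
\end{lem}
\begin{proof}
We use the Brascamp--Lieb inequality~\cite{bl} in the following form: under a density proportional to $e^{-\Psi}$ with $\nabla^2\Psi\succeq dI$, every smooth $\ell$-Lipschitz function has variance at most $\ell^2/d$.

The bits $Y'$ carry no information about the vectors $u_q$. A call on prompt $q$ multiplies the posterior density by $e^{h(u_q)}$, where $h(u)=\log\sigma(\pm\alpha\ip ux)$. This function is concave and $\alpha\sqrt d$-Lipschitz. The posterior therefore stays a product over prompts, and each factor satisfies the hypothesis above. This proves the covariance bound.

To bound the change of the mean in one call, tilt the current posterior by $e^{th}$ for $t\in[0,1]$. Each tilted law satisfies the same hypothesis. For unit $v$,
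\[
\Bigl|\frac d{dt}\EE_t\ip uv\Bigr|=|\operatorname{Cov}_t(\ip uv,h)|\le\frac1{\sqrt d}\cdot\alpha .
\]
So $(\mu_1,\dots,\mu_P)$ is a martingale that starts at zero and has increments of norm at most $\alpha/\sqrt d$. Orthogonality of increments finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Set $\alpha=13\eps/(c_0\sqrt L)$. For suitable $c$ and $C$, the hypotheses give $\alpha\le1$ and $d\ge C_0\alpha^{-4}$. Suppose that a learner with
\begin{equation}\label{eq:budget}
n\le\frac{P\sqrt d}{2000\,\alpha^4}
\end{equation}
calls returns an $\eps$-solution for every verifier. Run it on the random verifier. Then draw an independent uniform prompt $q$. Let $J_q$ be the success probability on $q$, let $\hat\theta^q$ be the corresponding output block, and let $m$ be its vector of means. Probabilities below include all of this randomness.

\emph{Step 1: the reward is often not small.} By symmetry of $u_q$ and of $W$, we have $\EE J(0)=1/4$. Averaging~\eqref{eq:sol} over verifiers gives $\EE J_q(\hat\theta^q)\ge0.15$. Hence
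\[
\PP\bigl(J_q(\hat\theta^q)\ge0.06\bigr)\ge0.09 .
\]

\emph{Step 2: the objective is close to its average.} Let $\Xi$ be the vector $(J_q-\bar J_{u_q},\nabla J_q-\nabla\bar J_{u_q})$ evaluated at $\hat\theta^q$. With $S(o)$ the score at that point,
\[
\Xi=\sum_o\pi_{\hat\theta}(o|q)\,\bigl(F(q,o)-f_{u_q}(o)\bigr)\,(1,S(o)).
\]
We have $\|(1,S(o))\|^2\le5d$. The tokens $z$ ensure that $\pi_{\hat\theta}(o|q)\le2^{-d}$. The expected number of queried responses on prompt $q$ is at most $n/P\le d^{3/2}$. Conditionally on $q$, the hidden vectors, the seed and the transcript, the unqueried terms are independent and centered. Treating the two kinds of terms separately,
\[
\EE\|\Xi\|\le\sqrt{5d}\,\bigl(d^{3/2}2^{-d}+2^{-d/2}\bigr).
\]
For large $C_0$, it follows that $\PP(\|\Xi\|>1/d)\le0.01$.

\emph{Step 3: the hidden direction is not found.} By Lemma~\ref{lem:info}, the posterior expectation of $\ip{u_q}m^2$ is at most $\|m\|^2(\|\mu_q\|^2+1/d)$. Markov's inequality and~\eqref{eq:budget} give
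\[
\PP\bigl(\|m\|^2\le10\sqrt d,\ \alpha|\ip{u_q}m|>1\bigr)
\le\frac{10n\alpha^4}{P\sqrt d}+\frac{10\alpha^2}{\sqrt d}\le0.01 .
\]
Moreover, $u_q$ is typical with probability at least $0.98$. Indeed, $\EE\sum_iu_{q,i}^4=3/d$, and $\|u_q\|^2$ has mean $1$ and variance $2/d$.

\emph{Step 4: the gradient is large.} With probability at least $0.09-0.04=0.05$, the event in Step~1 occurs and none of the three exceptional events does. In that case $\bar J_{u_q}(\hat\theta^q)\ge0.05$, so Lemma~\ref{lem:land}(a) gives $\|m\|^2\le10\sqrt d$. Then $\alpha|\ip{u_q}m|\le1$, and Lemma~\ref{lem:land}(b) gives
\[
\|\nabla J_q(\hat\theta^q)\|\ge c_0\alpha-1/d\ge c_0\alpha/2 .
\]
The parameter blocks are disjoint and $P\le2/L$. Therefore
\[
\EE\|\nabla J(\hat\theta)\|^2=\frac1P\,\EE\|\nabla J_q(\hat\theta^q)\|^2
\ge\frac{c_0^2\alpha^2L}{160}=\frac{169}{160}\,\eps^2 .
\]
Some fixed verifier thus violates~\eqref{eq:sol}, which is a contradiction.

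So~\eqref{eq:budget} fails. Since $P\ge1/L$ and $d\ge M/2$, the number of calls is at least an absolute constant times $L\sqrt M/\eps^4$. Undoing the normalization $\lambda=1$ gives the stated bound.
\end{proof}

\end{document}
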